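# Limits of Concise Bidding Languages in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial auction, a bidder describes her preferences by placing bids on bundles and stating which bids may win together. XOR-bids, OR-of-XORs, nested OR/XOR formulas, and arbitrary XOR-constraints between bids are all fully expressive. We study how much accuracy these languages lose when the description must be short. With $m$ items and fixed $d<h$, replacing $h$ levels of OR by $d$ levels at polynomial size loses a factor $m^{1-d/h}$ in the worst case. This is tight up to polylogarithmic factors. Unlimited nesting cannot replace XOR-constraints. For every fixed $\epsilon>0$, some polynomial-size offers with XOR-constraints need size $2^{m^{\Omega(1)}}$ to be approximated within $m^{1-\epsilon}$ by OR and XOR, even if subexpressions are shared.

We then examine XOR-constraints themselves. We give a gross substitutes valuation, computable in polynomial time, on which all of these languages lose a factor $m^{1/4-o(1)}$ at polynomial size. On the other hand, consider $t$ XOR-disjuncts with polynomially many bids, prices at most 1, and any side constraint that has a nondeterministic circuit of size nearly linear in $t$. We show that XOR-constraints express this valuation in quasipolynomial size with additive error $\epsilon t$.

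**Keywords:** Combinatorial auction, bidding language, OR-of-XORs, XOR-constraints, dummy items, substitutability, preference representation.

## 1 Introduction

An auction can allocate items well only if the bidders can tell the auctioneer what the items are worth to them. When preferences are over bundles, a bidder has exponentially many values to report. A *bidding language* lets her summarize them. We call a price on one bundle a *bid*, and a bidder's entire submission an *offer*.

Sandholm [19] showed that simple languages already express every valuation, and that they therefore support the Vickrey-Clarke-Groves mechanism. What distinguishes such languages is how concise they are. The following subsections review the main choices.

### 1.1 XOR-bids and OR-of-XORs

Bids combined with OR may win together if they share no items. Of bids combined with XOR, at most one wins. XOR alone is fully expressive, but it needs exponentially many bids even for an additive valuation. Sandholm therefore proposed the *OR-of-XORs* language, in which several XOR-disjuncts are combined with OR [19].

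### 1.2 Nested offers

The two operators can be nested further. Nisan [16] studied such formulas. He proved that OR-of-XORs and XOR-of-ORs can each be exponentially more concise than the other. These separations concern exact representation and a single level of OR. They do not say whether more levels keep helping, or whether a bidder who tolerates some error needs them at all.

### 1.3 Arbitrary XOR-constraints

The most general language handled by Sandholm's search algorithm lets a bidder declare any pair of her bids mutually exclusive [19]. This is equivalent to bidding with dummy items [8], and it includes all nested formulas [16]. It can still need exponentially many bids, for example when a bidder wants any half of the items and nothing less [16]. That example is driven by complementarity. It leaves open whether XOR-constraints suffice for substitutability, which is what they were introduced to express.

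### 1.4 Comparing the languages

This paper compares the languages by the approximation ratio that a short offer can achieve. We prove four results.

1. **Each level of nesting matters.** For fixed $d<h$, reducing the number of OR levels from $h$ to $d$ at polynomial size loses a factor $m^{1-d/h}$ in the worst case, up to polylogarithmic factors (Propositions 3.1 and 3.3).
2. **Nesting cannot replace XOR-constraints.** For every fixed $\epsilon>0$, polynomial-size OR/XOR circuits lose a factor $m^{1-\epsilon}$ on some polynomial-size offers with XOR-constraints (Proposition 4.2). A factor $m$ is trivially achievable.
3. **XOR-constraints do not capture substitutability concisely.** At polynomial size they lose a factor $m^{1/4-o(1)}$ on an explicit gross substitutes valuation (Proposition 5.2).
4. **With additive error, XOR-constraints simulate a broad class of side constraints.** On $t$ disjuncts with polynomially many bids of price at most 1, any constraint with a nondeterministic circuit of nearly linear size can be encoded in quasipolynomial size with error $\epsilon t$ (Proposition 6.1).

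The lower bounds are unconditional. They allow the approximating offer to use any bundles and any positive real prices.

Section 2 defines the languages. Sections 3 to 6 present the four results in order. Section 7 discusses related work and the origins of our techniques, and Section 8 concludes. Two longer proofs appear in the appendices.

## 2 Bidding languages and approximation

Let $M$ be a set of $m$ items. A *valuation* is a nondecreasing function $v:2^M\to\mathbb{R}_{\ge0}$ with $v(\emptyset)=0$. A bid consists of a nonempty set of items and a positive price. Logarithms are in base 2.

**Definition 2.1** *An* XOR-constrained offer *is a list of bids together with a graph on them. Two distinct bids* conflict *if they are adjacent or share an item. A set of bids is* acceptable *if no two of them conflict. The value $b(S)$ is the highest total price of an acceptable set that uses only items of $S$. The* size *of the offer is its number of bids.*

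**Definition 2.2** *A* formula *is a rooted tree whose leaves are bids and whose other nodes are labeled OR or XOR. It denotes the XOR-constrained offer in which two leaves are adjacent when their lowest common ancestor is an XOR. Its* OR-depth *is the largest number of OR nodes on a path from the root to a leaf.*

XOR-bids have OR-depth 0. OR-of-XORs and XOR-of-ORs have OR-depth 1. On value functions, the operators act as follows:

$$
(b_1\text{ XOR }b_2)(S)=\max\{b_1(S),b_2(S)\},\qquad (b_1\text{ OR }b_2)(S)=\max_{T\subseteq S}\,\{b_1(T)+b_2(S\setminus T)\}. \tag{1}
$$

An *OR/XOR circuit* is a directed acyclic graph that starts from bids and applies these binary operations, so subexpressions may be reused. Its size is its number of nodes.

**Definition 2.3** *An offer $b$* $r$-approximates *$v$ if $v(S)/r\le b(S)\le v(S)$ for all $S\subseteq M$.*

Allowing overbids gains nothing, because prices can be scaled down. The ratio has a direct economic meaning. If $S$ turns out to be the available set and $b(S)=v(S)/r$, then a rival who values $S$ slightly above $b(S)$ displaces the bidder, and welfare falls by a factor of almost $r$.

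We use two observations throughout. First, if $b\le v$, then every acceptable set $\tau$ satisfies

$$
\mathrm{price}(\tau)\le v(\mathrm{items}(\tau)). \tag{2}
$$

Second, if $b$ $r$-approximates $v$, then $\mathbb{E}\,v(S)\le r\,\mathbb{E}\,b(S)$ for any random bundle $S$.

For an offer of size $s$, we write $\sigma=\lceil\log(sm)\rceil$.

## 3 The value of nesting

It is convenient to arrange a formula in layers. A *level-0 node* is an XOR of leaves. A *level-$j$ node* is an XOR of OR nodes whose children are level-$(j-1)$ nodes. By merging adjacent XORs and inserting nodes with one child, any formula of OR-depth at most $j$ becomes a level-$j$ node with the same leaves and acceptable sets.

### 3.1 Removing levels of OR

**Proposition 3.1** *Fix $0\le d<h$. Every formula of size $n$ and OR-depth at most $h$ is $O(m^{1-d/h}\log^h m)$-approximated by a formula of size at most $2^hn$ and OR-depth at most $d$.*

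**Proof.** Arrange the formula $b$ in $h$ layers of OR nodes. For a set $I$ of $d$ layers, obtain $b_I$ by changing the ORs of all other layers to XORs. Clearly $b_I\le b$. The new formula is the XOR of all the $b_I$.

Take an acceptable set of $b$ and consider the subtree that joins its leaves to the root. It has at most $m$ leaves and branches only at OR nodes. Process the OR layers from lowest to highest. In each, group the surviving nodes by $\lfloor\log(\text{number of surviving children})\rfloor$ and keep only the group that carries the most price. At least a $(1+\log m)^{-h}$ fraction of the price remains. Every surviving node of layer $i$ now has between $2^{a_i}$ and $2^{a_i+1}$ children for some $a_i$, so $\prod_i2^{a_i}\le m$.

Let $I$ consist of the $d$ layers with the largest $a_i$. In the other layers, again from lowest to highest, keep only the most valuable child of each node. The result is acceptable for $b_I$. This step divides the price by at most $\prod_{i\notin I}2^{a_i+1}\le2^hm^{1-d/h}$. □

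### 3.2 Plan valuations

Our hard examples describe a bidder with many projects. Each project depends on a few design decisions, and those decisions determine which items it needs. Projects that share a decision must settle it in the same way.

Let $H=(V,E)$ be a hypergraph with $t$ edges of $k$ vertices each. Repeated edges are allowed. Vertices are decisions and edges are projects. Let $\ell=\lceil6\log t\rceil$. A *plan* $y$ gives each vertex $u$ a value $y_u\in\{0,1\}^\ell$.

Each edge $e$ has its own *block* of $2k\ell$ items, one for each possible value of each bit of $(y_u)_{u\in e}$. Let $S_e(y)$ be the $k\ell$ items of the block that spell out $y$ on $e$. Thus $m=2k\ell t$.

**Definition 3.1** *The* plan valuation *of $H$ is*
$$
v_H(S)=\max_y\,|\{e\in E:S_e(y)\subseteq S\}|.
$$

This valuation has an XOR-constrained offer of size $t2^{k\ell}=m^{O(k)}$. Place a bid of price 1 on every set $S_e(y)$, and make two bids adjacent if they disagree on a decision.

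What a shallow formula can achieve is limited by the following property of $H$.

**Definition 3.2** *Let $\Lambda\ge1$. A set $F$ of edges is* $0$-decomposable *if $|F|\le\Lambda$. It is* $j$-decomposable *if there are a set $P$ of at most $\Lambda$ vertices and a partition of $F$ into $(j-1)$-decomposable parts such that edges from different parts meet only in $P$. Let $\Phi_j(H,\Lambda)$ be the largest size of a $j$-decomposable set.*

A subset of a $j$-decomposable set is $j$-decomposable, and a $j$-decomposable set is also $(j+1)$-decomposable.

**Proposition 3.2** *Fix $k$ and $d$. There is a constant $C$ such that, for all sufficiently large $t$, every formula of size $s$ and OR-depth at most $d$ that $r$-approximates $v_H$ has*
$$
r\ \ge\ \frac{t}{C\sigma^4\,\Phi_d(H,C\sigma^3)}.
$$

The proof is in Appendix A. The idea is that a short formula can settle only a few decisions before it reaches an OR node. The children of that node can then be filled with bids taken from unrelated plans. This keeps a constant fraction of the price, while the resulting bundle is worth little.

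### 3.3 A matching lower bound

**Proposition 3.3 (depth hierarchy)** *Fix $0\le d<h$. For infinitely many $m$ there is a formula of OR-depth $h$ and size $m^{O(h)}$ such that every formula of size $s$ and OR-depth at most $d$ that $r$-approximates it has*
$$
r=\Omega\!\left(m^{1-d/h}/\sigma^{3d+8}\right).
$$

**Proof.** Take a complete $B$-ary tree with $t=B^h$ leaves. The vertices of $H$ are its internal nodes. Each leaf gives an edge consisting of its $h$ proper ancestors. A formula for $v_H$ chooses the value of the root by an XOR, takes an OR over the $B$ subtrees, and continues in the same way. It has OR-depth $h$ and size $t2^{h\ell}$.

Consider one step of a decomposition, with vertex set $P$. For each edge, follow the path from the root to its leaf and record the first node outside $P$. The recorded node is the root or a child of a node of $P$, so it has at most $B\Lambda+1$ possible values. Distinct edges with the same recorded node meet outside $P$, so they lie in the same part. Hence there are at most $B\Lambda+1$ nonempty parts, and
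$$
\Phi_d(H,\Lambda)\le\Lambda(B\Lambda+1)^d.
$$
Proposition 3.2 gives $r=\Omega(B^{h-d}/\sigma^{3d+7})$. Finally, $B^{h-d}=t^{1-d/h}$ and $t=\Omega(m/\sigma)$. □

In particular, removing even one level of OR can raise the size of an exact representation from polynomial to $2^{m^{\Omega(1)}}$.

## 4 XOR-constraints versus nesting

Any XOR-constrained offer is $m$-approximated by the plain XOR of its bids, since an acceptable set has at most $m$ bids. We show that unlimited nesting and sharing barely improve on this in the worst case. We need a depth reduction, which is proved in Appendix B.

**Proposition 4.1** *Let $w\ge2$ and $d\ge1$ be integers with $w^d\ge2m$. Every OR/XOR circuit of size $s\ge2$ has the same value function as some formula of OR-depth at most $d$ and size $s^{O(dw)}$.*

**Proposition 4.2 (XOR-constraints cannot be nested away)** *For every $\epsilon\in(0,1)$ there is a $\delta>0$ such that the following holds for infinitely many $m$. There is an XOR-constrained offer of size $m^{O(1/\epsilon)}$ that no OR/XOR circuit of size at most $2^{m^\delta}$ can $m^{1-\epsilon}$-approximate.*

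**Proof.** Let $k=\lfloor8/\epsilon\rfloor+1$, $d=k^2$, and $\delta=1/d$. Let $H$ consist of all $k$-element subsets of $N$ vertices, and take the offer for $v_H$ from Section 3.2.

Given a set $F$ of edges, call two vertices neighbors if an edge of $F$ contains both. We claim that if $F$ is $j$-decomposable, the vertices can be ordered so that each has at most $(j+k)\Lambda$ earlier neighbors. For $j=0$, at most $k\Lambda$ vertices have neighbors at all. For $j>0$, put $P$ first. Every other vertex occurs in at most one part, so we can order the remaining vertices of each part by induction. This adds at most $\Lambda$ earlier neighbors and proves the claim. Counting edges by their last vertex gives
$$
\Phi_d(H,\Lambda)\le N\big((d+k)\Lambda\big)^{k-1}.
$$

Now take a circuit of size at most $2^{m^\delta}$ that $r$-approximates $v_H$. Proposition 4.1 with $w=\lceil(2m)^{1/d}\rceil$ turns it into a formula of OR-depth at most $d$ with $\sigma=O(m^{2/d})$. We have $N=O(m^{1/k})$ and $t=\Omega(m/\log m)$. Proposition 3.2 gives
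$$
r=\Omega\!\left(\frac{t}{N\sigma^{3k+1}}\right)=\Omega\!\left(\frac{m^{1-8/k}}{\log m}\right),
$$
because $1/k+2(3k+1)/k^2\le8/k$. This exceeds $m^{1-\epsilon}$ for large $m$. □

## 5 Substitutability beyond XOR-constraints

A general XOR-constrained offer has no tree structure to exploit. Its weakness is that acceptability is decided two bids at a time. We use bundles that resemble random ones to any two bids, yet have little value.

Let $q$ be a prime and let the items be the points of the plane $\mathbb{F}_q^2$, so $m=q^2$.

### 5.1 Random bundles and unions of lines

**Proposition 5.1** *Let $v$ be a valuation on $\mathbb{F}_q^2$ with $v(S)\le|S|$ for all $S$, and let $b\le v$ be an XOR-constrained offer of size $s$. Suppose that $v$ is at most $R$ on every union of $\sigma$ lines, where $R\ge1$. If $S$ contains each item independently with probability $p=1/(100q\sigma^2)$, then $\mathbb{E}\,b(S)=O(\sigma^3R)$.*

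**Proof.** By (2), the price of a bid is at most its number of items. Bids with more than $\sigma$ items therefore contribute at most $sm2^{-\sigma}\le1$ to $\mathbb{E}\,b(S)$. Bids of price below $1/m$ also contribute at most 1. Divide the other bids into at most $2\sigma+1$ classes, each with prices in an interval $[\pi,2\pi)$.

Fix a nonempty class. Let $u$ be the largest integer such that, with probability at least $m^{-2}$, the bundle $S$ contains an acceptable set of $u$ bids from the class. Since $b\le m$, the class contributes at most $2\pi u+1$. It suffices to show that $\pi u=O(\sigma^2R)$. We have $\pi\le\sigma$, so we may assume $u\ge16\sigma$. Put $K=\lfloor u/(4\sigma)\rfloor\ge u/(8\sigma)$.

*Step 1: A distribution of bids with few conflicts.* Condition $S$ on containing such an acceptable set, and fix one, $\tau(S)$. Draw $a_1,a_2,\dots$ independently and uniformly from $\tau(S)$. Let $h_j$ be the entropy of $a_{j+1}$ given $a_1,\dots,a_j$. By symmetry, the mutual information between $a_{j+1}$ and $a_{j+2}$ given $a_1,\dots,a_j$ is $h_j-h_{j+1}$. Since $h_0\le\sigma$, this is at most $\sigma/K$ for some $j<K$.

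For a value $z$ of $(a_1,\dots,a_j)$, let $\mu_z$ be the conditional distribution of $a_{j+1}$. Let $\kappa_z$ be the probability that two independent draws from $\mu_z$ conflict. The bids $a_{j+1}$ and $a_{j+2}$ never conflict, so their mutual information given $z$ is at least $-\log(1-\kappa_z)\ge\kappa_z$. By Markov's inequality, $\kappa_z\le3\sigma/K$ with probability at least $2/3$. There are at most $s^K$ values of $z$, so $\Pr[z]\ge s^{-K}/3$ with probability at least $2/3$.

Fix a $z$ with both properties, and put $\mu=\mu_z$. The two conditionings together multiply the probability of any bundle by at most
$$
3m^2s^K\le2^{(K+3)\sigma}. \tag{3}
$$

*Step 2: Most bids contain no heavy set.* For a set $T$ of items, let $\mu[T]$ be the probability that a bid drawn from $\mu$ contains $T$. Call a nonempty $T$ *heavy* if $\mu[T]>(q\sigma)^{-|T|}/u$. Call a bid *light* if it contains no heavy set.

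Bids have at most $\sigma$ items, so there are at most $u(q\sigma^2)^i$ heavy sets of size $i$. Before conditioning, the expected number of heavy subsets of $S$ is thus at most $u\sum_{i\ge1}100^{-i}=u/99$. Disjoint sets occur in $S$ independently. The probability that $S$ contains $x=\lceil u/4\rceil$ pairwise disjoint heavy sets is therefore at most
$$
(u/99)^x/x!\le(4e/99)^x\le2^{-3u/4}.
$$
By (3), after conditioning it is at most $2^{3\sigma-u/2}\le1/4$. The bids of $\tau(S)$ are disjoint, so outside this event fewer than a quarter of them contain a heavy set. Hence the light bids have total $\mu$-probability at least $1/2$.

*Step 3: An acceptable set on few lines.* Draw nonvertical lines $L_1,\dots,L_\sigma$ independently and uniformly. Fix an order of the items in each bid. A bid $a$ *fits* if its $i$th item lies on $L_i$ for every $i$. This has probability $q^{-|a|}$, where $|a|$ is its number of items.

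Let $\nu=K/(16\sigma)$. Given the lines, select each fitting light bid $a$ independently with probability $\nu\mu(a)q^{|a|}$. This number is at most 1 because $a$ is light and $\nu\le u$. Overall, a light bid $a$ is selected with probability $\nu\mu(a)$. So at least $\nu/2$ bids are selected in expectation.

Two distinct points lie on a random nonvertical line with probability at most $q^{-2}$. Hence distinct light bids $a,a'$ are both selected with probability at most $\nu^2\mu(a)\mu(a')q^{|a\cap a'|}$. By Step 1, the expected number of selected conflicting pairs that share no item is at most $3\sigma\nu^2/K$. The expected number of selected pairs that share an item is at most
$$
\nu^2\sum_{a\text{ light}}\mu(a)\sum_{\emptyset\ne T\subseteq a}q^{|T|}\mu[T]\ \le\ \frac{\nu^2}{u}\Big((1+1/\sigma)^\sigma-1\Big)\ \le\ \frac{\sigma\nu^2}{K}.
$$

Delete one bid from each conflicting pair. In expectation at least $\nu/2-4\sigma\nu^2/K=\nu/4\ge u/(512\sigma^2)$ bids remain. They form an acceptable set whose items lie on $\sigma$ lines. By (2), $\pi u\le512\sigma^2R$. □

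### 5.2 A gross substitutes valuation

Let $D=\lfloor\sqrt q\rfloor$. Associate with the item $(x,y)$ the vector $(x^iy^j)_{i+j\le D}$ over $\mathbb{F}_q$. Let $v_{\rm rank}(S)$ be the rank of the vectors of $S$. It can be computed by Gaussian elimination. As a matroid rank function, it has the gross substitutes property [17], so it involves no complementarity.

**Proposition 5.2 (inapproximability of substitutes)** *Every XOR-constrained offer of size $s$ that $r$-approximates $v_{\rm rank}$ has $r=\Omega(m^{1/4}/\sigma^6)$. For OR/XOR circuits of size $s$, $r=\Omega(m^{1/4}/\sigma^{12})$.*

**Proof.** A polynomial of degree at most $D$ restricts on a line to a univariate polynomial of degree at most $D$. So a line has rank at most $D+1$, and Proposition 5.1 applies with $R=\sigma(D+1)$. It gives $\mathbb{E}\,b(S)=O(\sigma^4\sqrt q)$.

We may assume $q\ge7$ and $pq^2\ge1$, since otherwise the bound follows from $r\ge1$. Draw distinct random points one at a time. The vectors have more than $q/2$ coordinates. As long as at most $q/2$ points have been drawn, some nonzero polynomial of degree at most $D$ vanishes at every point whose vector is in their span. It has at most $Dq$ zeros. The next point therefore raises the rank with probability at least $1-Dq/(q^2-q)\ge1/2$. Since $|S|$ is binomial with mean $pq^2\in[1,q/100]$,
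$$
\mathbb{E}\,v_{\rm rank}(S)\ge\tfrac12\,\mathbb{E}\min\{|S|,\lfloor q/2\rfloor\}=\Omega(q/\sigma^2).
$$
Thus $r=\Omega(\sqrt q/\sigma^6)$.

For a circuit, apply Proposition 4.1 with $w=2$ and $d=\lceil\log 2m\rceil$. This gives a formula of size $2^{O(\sigma^2)}$, to which the first bound applies. □

### 5.3 Excluding three bids at a time

The same argument shows that constraints on triples of bids are much stronger than constraints on pairs. Let a bidder bid 1 on each item and forbid any three collinear items from winning together. Call her valuation $v_3$.

**Proposition 5.3** *Every XOR-constrained offer of size $s$ that $r$-approximates $v_3$ has $r=\Omega(m^{1/4}/\sigma^4)$.*

**Proof.** Proposition 5.1 with $R=2\sigma$ gives $\mathbb{E}\,b(S)=O(\sigma^4)$. We may assume $100\sigma^2\le\sqrt q$, so $p\ge q^{-3/2}$. Thin $S$ to density $q^{-3/2}$. In expectation it then has $\sqrt q$ points and $(q^2+q)\binom q3q^{-9/2}\le\sqrt q/3$ collinear triples. Deleting a point from each triple shows that $\mathbb{E}\,v_3(S)\ge2\sqrt q/3$. □

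## 6 Encoding side constraints as XOR-constraints

A bidder may want to add a global condition, such as a budget, to an OR-of-XORs offer. We now show that if she accepts a small additive error, XOR-constraints can enforce any condition that is cheap to verify.

Take an OR-of-XORs offer with $t$ disjuncts and $n$ bids, each of price at most 1. A *selection* is a list of $t$ words of $\lceil\log(n+1)\rceil$ bits, where word $i$ names one bid of disjunct $i$ or none. A *side constraint* is a nondeterministic Boolean circuit that approves some selections. Its size $N$ includes its inputs. Let $v(S)$ be the highest price of a set of disjoint bids within $S$ that is part of an approved selection, or 0 if there is none.

**Proposition 6.1** *For every fixed $\epsilon\in(0,1)$ there is an XOR-constrained offer $b$ of size $2^{(N/t)(\log nN)^{O(1)}}$ such that $v(S)\le b(S)\le v(S)+\epsilon t$ for all $S$.*

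The size is quasipolynomial in $t$ when $n=t^{O(1)}$ and $N=t(\log t)^{O(1)}$.

We use the following consequence of the quasilinear proofs of proximity of Ben-Sasson and Sudan [5]. Fix $\delta>0$. For every nondeterministic circuit of size $N'$ there is a list of $N'(\log N')^{O(1)}$ tests. Each reads $(\log N')^{O(1)}$ bits of the input $x$ and of an auxiliary string $\xi$. They have two properties:

- If the circuit accepts $x$, then some $\xi$ passes all the tests.
- If $x$ differs from every accepted input in more than a $\delta$ fraction of its bits, then every $\xi$ fails at least a fraction $\gamma=(\log N')^{-O(1)}$ of the tests.

**Proof.** Encode each word with an efficiently computable binary code of constant rate and constant relative distance $\delta_0$ [12]. A nondeterministic circuit of size $N'=N(\log nN)^{O(1)}$ checks that $x$ consists of the $t$ codewords of an approved selection. Take its tests for $\delta=\epsilon\delta_0$. Repeat the list if necessary so that its length $Q$ is at least $t$.

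Assign each test to $c=\lceil3/(\epsilon\gamma)\rceil$ independently chosen random disjuncts. The probability that some set of at least $\epsilon t$ disjuncts misses at least $\gamma Q$ tests is at most $2^t2^Qe^{-\epsilon c\gamma Q}<1/2$. By the Chernoff bound, with probability above $1/2$ every disjunct receives $O(cQ/t+\log t)$ tests. Fix an assignment with no such set and with this bound on the loads.

The bits of disjunct $i$ are the $i$th codeword of $x$ and all bits read by its tests. Replace each bid $a$ of disjunct $i$ by copies with the same items and price. There is one copy for each setting of these bits that passes the disjunct's tests and whose $i$th codeword names $a$. Make two copies adjacent if they set some bit differently. Distinct copies from one disjunct are then always adjacent. The number of copies is as claimed.

An approved selection and its string $\xi$ give mutually consistent copies, so $b\ge v$. Conversely, take an acceptable set of copies within $S$. If it has fewer than $\epsilon t$ members, its price is at most $\epsilon t$. Otherwise, extend its settings to strings $x$ and $\xi$. Fewer than $\gamma Q$ tests fail, so $x$ is within relative distance $\epsilon\delta_0$ of the encoding of an approved selection. Each of our bids that is missing from that selection contributes at least $\delta_0/t$ to the distance. So at most $\epsilon t$ are missing, and the others have total price at most $v(S)$. □

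## 7 Related lower bounds and techniques

The closest work on bidding languages is Nisan's [16], discussed in Section 1. Lehmann, Lehmann, and Nisan [15] classified the valuations obtained from single-item bids when size is unrestricted. In that setting, nesting beyond XOR-of-ORs adds nothing. Balcan and Harvey [3] constructed a family of matroids so large that no polynomial-length encoding approximates all its members within $m^{1/3-\epsilon}$. Proposition 5.2 has a smaller exponent, but it concerns one explicit valuation with a very short description, for which counting gives no bound.

Sections 3 and 4 are related to lower bounds for monotone and $(\max,+)$ circuits, both exact [10] and approximate [11]. Graph decompositions govern the size of such circuits for independent sets [14] and homomorphism polynomials [13], including at bounded depth [6]. Plan valuations are analogs of those polynomials. However, the OR in (1) also enforces disjointness of items. A single OR expresses weighted matching, which requires exponential $(\max,+)$ circuits [10]. Moreover, an approximating offer may spend real items as if they were dummy items. Appendix A has to overcome both effects.

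Several of our tools come from elsewhere.

- Lemma A.1 is a version of the density-restoring partition of Göös, Pitassi, and Watson [9].
- Proposition 4.1 adapts depth reduction for arithmetic circuits [20, 1].
- In Proposition 5.1, Step 1 is correlation rounding [4, 18], and Step 2 uses the notion of a spread distribution [2].
- The graph in Section 6 is the consistency graph of Feige et al. [7], with tests grouped by a disperser as in [21].

## 8 Conclusions and future research

Fully expressive bidding languages differ greatly once offers must be short, and the differences persist under coarse approximation. We determined, up to polylogarithmic factors, the worst-case loss from reducing one fixed OR-depth to another. We showed that polynomial-size nesting can lose almost a factor $m$ against arbitrary XOR-constraints. XOR-constraints in turn lose a polynomial factor on an explicit gross substitutes valuation. With additive error, they encode side constraints of nearly linear circuit size in quasipolynomial size.

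These are worst-case results about representation. They do not speed up winner determination, and the hard valuations were built for the proofs. We do not know whether the exponent $1/4$ in Proposition 5.2 can be raised for explicit gross substitutes valuations. We also do not know whether Proposition 6.1 can be achieved in polynomial size for side constraints of linear circuit size.

## A Proof of Proposition 3.2

**Proof.** Let $b\le v_H$ be the formula, arranged as a level-$d$ node. Set
$$
p=(4k\ell\sigma)^{-2},\qquad \Lambda=2^{d+1}k\ell\sigma^2.
$$
Decomposability below refers to this $\Lambda$.

Draw a uniformly random plan $y$. Independently for each edge $e$, let $\alpha_e=1$ with probability $p$, and $\alpha_e=0$ otherwise. Write $\omega=(y,\alpha)$ and
$$
S(\omega)=\bigcup_{e:\,\alpha_e=1}S_e(y).
$$
Then $\mathbb{E}\,v_H(S(\omega))\ge pt$. We will show that
$$
\mathbb{E}\,b(S(\omega))\le1+4^d\big(\Phi_d(H,\Lambda)+d\big). \tag{4}
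$$
Since $\ell=O(\sigma)$, this proves the proposition.

A *condition* is an event of the form $y_u=c$ or $\alpha_e=1$. Each has probability at most $1/4$.

**Lemma A.1** *Let $0<\gamma<1$. Every event can be partitioned into a remainder of probability below $\gamma$ and cells of probability at least $\gamma^2$, with the following property. Each cell has a set of at most $\log(1/\gamma)$ variables, called* pinned*, such that $\Pr[f\mid\text{cell}]\le\sqrt{\Pr[f]}$ for every condition $f$ on an unpinned variable.*

**Proof.** Suppose that the part $X$ not yet assigned to a cell has probability at least $\gamma$. Choose a maximal conjunction $Z$ of conditions on distinct variables with $\Pr[Z\mid X]\ge\sqrt{\Pr[Z]}$. The empty conjunction satisfies this inequality, so $Z$ exists. Make $X\cap Z$ a cell, pin the variables of $Z$, and repeat.

Maximality and independence give the bound for unpinned variables. Also,
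$$
\Pr[Z]\ge\Pr[X\cap Z]\ge\gamma\sqrt{\Pr[Z]}.
$$
So $\Pr[Z]\ge\gamma^2$ and $\Pr[X\cap Z]\ge\gamma^2$. A conjunction of $i$ conditions has probability at most $4^{-i}$, which bounds the number of pinned variables. □

A bid *touches* an edge if it contains an item of that edge's block. It is *short* if it touches at most $\sigma$ edges. A *tagged bid* is a short leaf together with values for the vertices of the edges it touches. We require its items in each block to be among those that these values spell out. A short leaf that lies within $S(\omega)$ receives such a tag from $y$.

A set $\rho$ of tagged bids is *coherent* if its leaves are distinct and form an acceptable set, and if bids that touch the same edge have equal tags on that edge. For a plan $y'$, let $F(\rho,y')$ be the set of edges touched by $\rho$ on which the tags agree with $y'$. If $\rho$ is coherent, its items contain $S_e(y')$ only when $e\in F(\rho,y')$. By (2),
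$$
\mathrm{price}(\rho)\le\max_{y'}|F(\rho,y')|. \tag{5}
$$

Define $\delta_d=1$. For $j=d,\dots,1$, let $\gamma_j=2^{-2\sigma}\delta_j$ and $\delta_{j-1}=\gamma_j^2$. Then $\log(1/\gamma_j)=2\sigma(2^{d-j+1}-1)\le2^{d+1}\sigma$.

**Lemma A.2** *Let $g$ be a level-$j$ node, and let $A$ be an event with $\Pr[A]\ge\delta_j$. For each $\omega\in A$, let $\tau(\omega)$ be an acceptable set of short leaves below $g$, lying within $S(\omega)$ and tagged from $\omega$. Then there is a random coherent set $\rho$ of tagged leaves below $g$ such that:*

*(a) $\Pr[a\in\rho]\le\Pr[a\in\tau\mid A]$ for every tagged bid $a$;*

*(b) ignoring tags, $\Pr[a\in\rho]\ge4^{-j}\Pr[a\in\tau\mid A]-j2^{-\sigma}$ for every leaf $a$;*

*(c) $F(\rho,y')$ is $j$-decomposable for every outcome $\rho$ and every plan $y'$.*

**Proof.** We use induction on $j$. For $j=0$, draw $\omega$ conditioned on $A$ and return $\tau(\omega)$. It has at most one bid, so it touches at most $\sigma\le\Lambda$ edges.

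Let $j>0$. Each $\tau(\omega)$ lies below a single OR child of $g$; assign empty sets to the first child. This splits $A$ into at most $s$ events. Apply Lemma A.1 to each with $\gamma=\gamma_j$. The remainders have total probability at most $s\gamma_j\le2^{-\sigma}\Pr[A]$.

Choose a cell or remainder with its probability conditioned on $A$. For a remainder, return $\emptyset$. For a cell $A'$, let $g_1,\dots,g_w$ be the children of its OR node. Let $\tau_0(\omega)$ consist of the bids of $\tau(\omega)$ that touch an edge $e$ with $\alpha_e$ pinned. Let $\tau_i(\omega)$ consist of the other bids below $g_i$. Toss a fair coin.

*Heads.* Draw $\omega$ conditioned on $A'$ and return $\tau_0(\omega)$. The bundle $S(\omega)$ has at most $k\ell$ items in a block, so at most $k\ell$ bids of $\tau(\omega)$ touch any one edge. Hence $\tau_0(\omega)$ has at most $2^{d+1}\sigma k\ell$ bids and touches at most $\Lambda$ edges. Thus (c) holds.

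*Tails.* Independently for each $i\ge1$, draw $\rho_i$ by applying the induction hypothesis to $g_i$, $A'$, and $\tau_i$. Simultaneously delete every bid for which some bid in a different $\rho_{i'}$

- touches one of the same edges, or
- gives the same tag value to a common vertex $u$ with $y_u$ unpinned.

Return the union $\rho$ of what is left.

Surviving bids from different children touch different edges, so $\rho$ is coherent. Fix a plan $y'$ and partition $F(\rho,y')$ according to the child. Each part is $(j-1)$-decomposable. If edges from two parts shared an unpinned vertex, both tags would agree with $y'$ there, and the bids would have been deleted. So the parts meet only in pinned vertices, of which there are at most $\Lambda$. This proves (c).

We next bound the probability that a given tagged bid $a\in\rho_i$ is deleted. The other $\rho_{i'}$ are independent of $\rho_i$, and they satisfy (a). The bid $a$ touches at most $\sigma$ edges, and $\alpha_e$ is unpinned for each of them. The expected number of bids in the other sets that touch one of these edges is thus at most
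$$
\sigma\cdot k\ell\sqrt p=1/4.
$$
The tag of $a$ covers at most $kt$ vertices, and $\tau(\omega)$ has at most $k\ell t$ bids. So the expected number of bids in the other sets that repeat one of its unpinned tag values is at most
$$
kt\cdot k\ell t\cdot2^{-\ell/2}\le k^2\ell/t\le1/4
$$
for large $t$. Hence $a$ survives with probability at least $1/2$.

Within each cell, (a) holds for both outcomes of the coin. Averaging over the cells gives (a).

For (b), consider a leaf $a$ and a cell $A'$. If $a$ touches an edge with $\alpha_e$ pinned, it is returned with probability $\frac12\Pr[a\in\tau\mid A']$. Otherwise, it is returned with probability at least
$$
\tfrac14\left(4^{-(j-1)}\Pr[a\in\tau\mid A']-(j-1)2^{-\sigma}\right).
$$
Averaging over the cells, and allowing $2^{-\sigma}$ for the remainders, gives (b). □

It remains to prove (4). For each $\omega$, take an acceptable set that attains $b(S(\omega))$, and let $\tau(\omega)$ be its short bids. By (2), each bid has price at most $t$. A bid that is not short lies within $S(\omega)$ with probability at most $p^\sigma\le2^{-\sigma}$. Such bids contribute at most $st2^{-\sigma}\le1$ in expectation.

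Apply Lemma A.2 at the root, with $A$ the whole sample space. By (b),
$$
\mathbb{E}\,\mathrm{price}(\tau)\le4^d\big(\mathbb{E}\,\mathrm{price}(\rho)+d\,st2^{-\sigma}\big).
$$
By (c) and (5), $\mathrm{price}(\rho)\le\Phi_d(H,\Lambda)$. This gives (4). □

## B Proof of Proposition 4.1

**Proof.** Say that a circuit node *leads to* itself and to all its descendants. By (1), the value function of a node is at least that of any node it leads to.

A *derivation* is a rooted binary tree whose leaves are labeled by bids and whose internal nodes are labeled by OR nodes of the circuit. At an internal node labeled $f$, the two inputs of $f$ must lead to the labels of the two children, respectively. Induction using (1) gives two facts about a circuit node $g$ and the derivations whose root label $g$ leads to.

- Any set of item-disjoint leaves of such a derivation that lies within $S$ has price at most the value of $g$ on $S$.
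- If that value is positive, it is attained by the entire leaf set of such a derivation, with item-disjoint leaves within $S$. This derivation has fewer than $2m$ nodes.

A *fragment* is defined like a derivation, except that one leaf other than the root may be a *hole*. The hole may carry any label and does not count as a bid. The *weight* of a fragment is its number of nodes other than the hole. Its *type* consists of its root label and its hole label, if any.

For each type that has a fragment of weight at most $w^j$, we build a formula of OR-depth at most $j$ with two properties.

1. Every acceptable set is a subset of the bids of some fragment of that type.
2. For every fragment of that type with weight at most $w^j$ and item-disjoint bids, its set of bids is acceptable.

A fragment of weight 1 is a single bid, which handles $j=0$.

For $j>0$, take a fragment of weight at most $w^j$. Repeatedly mark a lowest node whose remaining subtree has more than $w^{j-1}$ nodes, and set that subtree aside. This makes at most $w$ marks. Also mark the root and the hole. Close the marked set under lowest common ancestors, which at most doubles it.

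The unmarked nodes form $O(w)$ connected components of at most $w^{j-1}$ nodes each. At most one marked node has its parent in a given component, because the lowest common ancestor of two such nodes would lie in the component. Each component is therefore a fragment of weight at most $w^{j-1}$, with that marked node, if present, as its hole.

Contract each component to one node labeled by its type, and call the result the *skeleton*. It is a tree with $O(w)$ nodes, each carrying at most two circuit labels. So there are $s^{O(w)}$ possible skeletons.

For each skeleton that arises from the given type, take the OR of its marked bids and of the formulas already built for its components' types. Then take the XOR over these skeletons. Property 2 holds by construction. Property 1 holds because substituting any fragments of the prescribed types into a skeleton gives a fragment of the original type.

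Each step adds one level of OR and multiplies the size by $s^{O(w)}$. After $d$ steps, take the XOR over all types without a hole whose root label the circuit's output leads to. Since $w^d\ge2m$, the two facts about derivations show that this formula has the same value function as the circuit. □
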